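# The Minimal Size of Exact Perceptrons with Smooth Response Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many nodes a perceptron needs to solve classical combinatorial optimization problems on all real instances. The depth and weights are unrestricted, and hard-limiting, linear, logistic, tanh, SiLU, Mish and GELU nodes may be mixed. Quadratic 0–1 programming needs $\Theta(2^n)$ nodes. Up to polynomial factors, the knapsack problem needs $3^{n/2}$ nodes, and the assignment and traveling salesman problems need $n!$. No complexity assumption is used.

**Keywords:** Combinatorial Optimization, Exact Network Configurations, Lower Bounds, Multi-Layered Perceptrons, Sigmoidal Networks, Functional Transcendence

## Introduction

Zwietering, Aarts and Wessels [18] asked which network configuration a multi-layered perceptron needs in order to solve a combinatorial optimization problem *exactly*, that is, for every real-valued instance. For a problem with linear costs and a fixed set $F$ of solutions, they designed a network of $\mathcal O(|F|^2)$ hard-limiting nodes that enumerates $F$. Whether much smaller networks exist they judged by conjectures from complexity theory.

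For hard-limiting nodes there is an elementary obstruction: each hyperplane across which the answer changes needs its own node in the first layer (compare Khalife et al. [10]). This argument fails for the smooth response functions used in learning. Smooth nodes pass real numbers on, so every later layer can create new boundaries. A small deep network might then imitate an efficient algorithm.

Three lines of earlier work bear on this possibility.

1. For sigmoidal networks with Boolean inputs and unrestricted weights, the known lower bounds for explicit functions are small. Koiran [11] proves $\Omega(n^{1/4})$, and Li et al. [13] obtain $\Omega(n/\log n)$ for depth two.
2. For piece-wise linear networks of unrestricted depth that compute the optimal value, exponential bounds are known under a monotonicity restriction [7] and, by counting, for non-explicit matroids [3]. On the other hand, ReLU networks compute the length of an optimal tour with $2^nn^{\mathcal O(1)}$ nodes [8], and the value of an optimal assignment with polynomially many [12].
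3. Fefferman [6] and Vlačić and Bölcskei [17] show that a tanh network is determined, up to evident symmetries, by the function it computes. This is the work closest to our method. It does not concern hard-limiting nodes or the size needed for optimization.

We prove unconditional exponential lower bounds at every depth, and nearly match them by constructions. The governing quantity is the number $\kappa$ of directions of the hyperplanes across which the optimal solution changes. Hard-limiting networks need $\kappa$ nodes. *Smooth nodes can reduce this to the order $\sqrt\kappa$, and no further.* Consequently:

- For the assignment problem, no exact perceptron improves on enumeration by more than a factor $\mathcal O(\sqrt n)$, although the problem is solvable in polynomial time.
- With bounded response functions, the same lower bounds hold for recurrent networks, however long they run.
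- A linear 0–1 problem that is solvable in polynomial time has exact perceptrons of polynomial size if and only if its polytope has polynomially many edge directions.

The argument has three parts. Section 1 defines $\kappa$ and bounds it for five problems. Section 2 shows that the direction of a flat piece of a decision boundary is always determined, up to a plane, by just two nodes. Section 3 derives the lower bound and gives the constructions. In Section 4 we collect the resulting complexities and show that neither exactness nor the restriction on the response functions can be dropped.

## 1 Combinatorial Optimization And Critical Directions

As in [18], a problem has a set $I\subseteq\mathbb R^N$ of instances, where we assume $N\ge2$. Each $x\in I$ has a non-empty set $F(x)\subseteq\{0,1\}^K$ of feasible solutions, and we seek a $y\in F(x)$ of minimal cost $c(y;x)$.

A non-zero vector $h\in\{-1,0,1\}^N$ is called *critical* if some open ball in $I$ is cut by a hyperplane with normal $h$ into two open halves, such that no solution is optimal at points of both halves. The number of critical vectors, counted up to sign, is denoted by $\kappa$.

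Suppose that $F(x)=F$ is fixed and $c(y;x)=x\cdot\hat y$ for 0–1-vectors $\hat y$. If $y$ and $z$ are the only optimal solutions at some interior point of $I$, and $\hat y\ne\hat z$, then $\hat y-\hat z$ is critical. Indeed, near that point the sign of $x\cdot(\hat y-\hat z)$ decides between them.

**Example 1 (Quadratic 0–1 Programming)**
Minimize $\sum_{i\le j}x_{ij}y_iy_j$ over $y\in\{0,1\}^n$, where the $x_{ij}$ are arbitrary reals. Let $d$ be the Hamming distance. For $y\ne z$, the function $w\mapsto d(w,y)\,d(w,z)$ is, apart from its constant term, an instance with exactly the optimal solutions $y$ and $z$. Hence $h=(y_iy_j-z_iz_j)_{i\le j}$ is critical.

This vector determines $(y,z)$. Its diagonal gives the positions where $y$ and $z$ differ, and their values there. If $i$ is such a position and $y_j=z_j$, the entry for $\{i,j\}$ has absolute value $y_j$. Thus $\kappa\ge\binom{2^n}{2}$.

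**Example 2 (Assignment)**
Minimize $\sum_i x_{i\pi(i)}$ over the permutations $\pi$ of $\{1,\dots,n\}$, where $x\ge0$. Suppose that $\pi^{-1}\pi'$ has exactly one non-trivial cycle. Then the union of the matchings $\pi$ and $\pi'$ contains no third perfect matching. Cost 1 on this union and cost 2 elsewhere makes them the only optimal solutions.

If the cycle has length $n$ or $n-1$, the difference of the two permutation matrices determines $(\pi,\pi')$. Cycles of length $n$ alone give $\kappa\ge\frac12n!\,(n-1)!$.

**Example 3 (Traveling Salesman Problem)**
Restrict Example 2 to cyclic permutations, with $n\ge3$. As in [18], distances need not be symmetric. We use two formulas of Boccara [4]. For odd $n$, a given $n$-cycle is a product of two $n$-cycles in $2(n-1)!/(n+1)$ ways. For even $n$, it is a product of an $n$-cycle and an $(n-1)$-cycle in $2(n-2)!$ ways. In both cases the argument of Example 2 gives $\kappa\ge(n-1)!^2/(n+1)$.

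**Example 4 (Knapsack)**
Maximize $x\cdot y$ over $y\in\{0,1\}^n$ subject to $x\cdot y\le1$, where $x\ge0$. Let $A$ and $B$ be disjoint non-empty sets of items. Choose positive weights on $A\cup B$ that are generic subject to $A$ and $B$ having equal totals. No third subset of $A\cup B$ then has this total. Scale the weights so that 1 lies strictly between this total and the next larger subset total, and give all other items weight 2. This instance shows that $1_A-1_B$ is critical.

Next, give $A$ positive weights of total 1 and all other items weight 2. On one side of the hyperplane $1_A\cdot x=1$ the set $A$ is the only optimum, and on the other side it is infeasible. So $1_A$ is critical too, and $\kappa=\frac12(3^n-1)$.

**Example 5 (Shortest Path)**
Find a shortest path from vertex 1 to vertex $n\ge3$ in the complete directed graph with lengths $x\ge0$. Order the other $n-2$ vertices and cut the sequence into two parts, one of which may be empty. This gives $(n-1)!$ ordered pairs of internally disjoint paths, with distinct difference vectors. Give the arcs of each of the two paths positive lengths of total 1, and all other arcs length 2. Then only these two paths are optimal, so $\kappa\ge\frac12(n-1)!$.

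## 2 Decision Boundaries And Smooth Perceptrons

Let $\Theta(t)$ equal 1 for $t\ge0$ and 0 otherwise, and let $\sigma(t)=1/(1+e^{-t})$. For affine functions $\ell$ and $\ell'$, the node $\Theta(\sigma(\ell)-\sigma(\ell'))$ switches on the hyperplane $\ell=\ell'$. Thus *pairs* of smooth nodes produce hyperplanes that belong to neither node.

**Question 1** *Can larger groups of nodes, spread over many layers, produce further hyperplanes?*

We shall see that they cannot.

### 2.1 The Structure Of The Networks

Put $E(t)=\int_0^te^{-\tau^2}d\tau$. Let $\mathcal S$ consist of all finite sums of functions of the following two types, in which all parameters are real.

**(S1)** Quotients $P/Q$ of finite sums $P(t)=\sum_\lambda p_\lambda(t)e^{\lambda t}$ and $Q(t)=\sum_\mu q_\mu e^{\mu t}$, with polynomials $p_\lambda$ and constants $q_\mu$, such that $Q$ has no real zero and $P/Q=\mathcal O(1+|t|)$.

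**(S2)** Functions $(\alpha t+\alpha')E(\gamma t+\delta)$.

The class $\mathcal S$ contains the affine functions, $\sigma$, $\tanh$ and the error function. It also contains

$$\mathrm{SiLU}(t)=t\sigma(t),\qquad \mathrm{GELU}(t)=\frac t2+\frac{t}{\sqrt\pi}E\Big(\frac t{\sqrt2}\Big),\qquad \mathrm{Mish}(t)=t\,\frac{(1+e^t)^2-1}{(1+e^t)^2+1}.$$

It is a vector space of analytic functions, closed under substitutions $t\mapsto\gamma t+\delta$. A sum of functions of type (S1) is again of that type. For every $\varphi\in\mathcal S$, the quotient $\varphi(t)/t$ has finite limits at $+\infty$ and $-\infty$. For type (S1) this follows by comparing the dominant terms of $P$ and $Q$.

A *perceptron* with $s$ nodes computes, for $j=1,\dots,s$,

$$u_j=a_j\cdot x+b_j+\sum_{i<j}W_{ji}z_i,\qquad z_j=\theta_j(u_j),\qquad \theta_j\in\mathcal S\cup\{\Theta\}, \tag{1}$$

with arbitrary real weights and biases. Layered networks are a special case. Node $j$ *reads the input* if $a_j\ne0$.

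The *state* is the vector of the outputs of all hard-limiting nodes. The answer of the network consists of $K$ designated bits of the state; in the lower bounds it may be any function of the state. The perceptron is *exact* if its answer is optimal for every $x\in I$.

### 2.2 The Independence Of Smooth Nodes

Let $D\subseteq\mathbb R^d$, $d\ge1$, be open and connected, with coordinates $t_1,\dots,t_d$. Let $\mathcal M$ be the field of fractions of the real analytic functions on $D$. Let $\mathcal B$ be the subfield of elements that are algebraic over $\mathbb R(t_1,\dots,t_d)$. Note that $\mathbb R$ is algebraically closed in $\mathcal M$.

We use the space $\Omega$ of Kähler differentials of $\mathcal M$ over $\mathbb R$. Elements of $\mathcal M$ are algebraically independent over $\mathbb R$ if and only if their differentials are linearly independent over $\mathcal M$. We also need the following case of Rosenlicht [16, Proposition 4].

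**(R)** *If $c_1,\dots,c_k\in\mathbb R$ are linearly independent over $\mathbb Q$ and $\sum_l c_l\,df_l/f_l+df=0$ in $\Omega$, then every $f_l$ is constant.*

The first lemma is proved by the method of Ax [1]. Without the functions $E(w_i)$ it is a consequence of his theorem.

**Lemma 1** *Let $v_1,\dots,v_r$ be analytic on $D$ and linearly independent over $\mathbb Q$ modulo constants. Let $w_1,\dots,w_m$ be non-constant analytic functions with $w_i\ne\pm w_j$ for $i\neq j$ and $w_i^2\in\mathbb R+\sum_j\mathbb Zv_j$. Suppose that the field*

$$L=\mathcal B\big(e^{v_1},\dots,e^{v_r},E(w_1),\dots,E(w_m)\big)$$

*contains all $v_j$ and $w_i$. Then its $r+m$ generators are algebraically independent over $\mathcal B$.*

**Proof**
For analytic $v$ put $\omega(v)=e^{-v}d(e^v)-dv\in\Omega$. This is additive in $v$ and vanishes for constant $v$. Put

$$\omega_j=\omega(v_j),\qquad \zeta_i=\omega(-w_i^2),\qquad \eta_i=dE(w_i)-e^{-w_i^2}dw_i-E(w_i)\,\zeta_i .$$

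Each $\zeta_i$ is a non-trivial integer combination of the $\omega_j$. Using $d(e^{-w_i^2})=e^{-w_i^2}(\zeta_i-2w_i\,dw_i)$, we find

$$d\omega_j=0,\qquad d\eta_i=\zeta_i\wedge\eta_i. \tag{2}$$

The forms $\omega_j$ and $\eta_i$ vanish on each derivation $\partial=\partial/\partial t_\nu$, whereas the $dt_\nu$ are dual to these derivations. All these forms lie in the $\mathcal M$-span of $\{df\mid f\in L\}$, whose dimension is $d+\operatorname{trdeg}(L/\mathcal B)$. It therefore suffices to prove that the $\omega_j$ and $\eta_i$ are linearly independent over $\mathcal M$.

*Reduction to real coefficients.* By (2) and Cartan's formula, the Lie derivative along $\partial$ annihilates every $\omega_j$ and $\eta_i$. Take a relation of minimal support among any of these forms, with one coefficient equal to 1. Its Lie derivative is a shorter relation, whose coefficients are the derivatives of the original ones. These derivatives must vanish, so the coefficients are real. Hence any subfamily that is independent over $\mathbb R$ is independent over $\mathcal M$.

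*The $\omega_j$ are independent.* Let $\sum_j\alpha_j\omega_j=0$ with real $\alpha_j$. Write $\alpha_j=\sum_ln_{jl}c_l$, with integers $n_{jl}$ and reals $c_l$ that are independent over $\mathbb Q$. By (R), each $\exp(\sum_jn_{jl}v_j)$ is constant. So all $n_{jl}$ vanish.

*No relation involves the $\eta_i$.* Otherwise choose a real relation with as few $\eta_i$ as possible, say

$$c_1\eta_1+\dots+c_p\eta_p+\xi=0, \tag{3}$$

where all $c_i\ne0$ and $\xi$ is a real combination of the $\omega_j$. By minimality, $\eta_2,\dots,\eta_p,\omega_1,\dots,\omega_r$ are independent. Apply $d$ to (3) and subtract the wedge product of $\zeta_1$ with (3). This gives

$$\sum_{i=2}^pc_i(\zeta_i-\zeta_1)\wedge\eta_i-\zeta_1\wedge\xi=0 .$$

Hence $\zeta_i=\zeta_1$ for $i\le p$, and $\xi=\alpha\zeta_1$ for a real $\alpha$. With $z=w_1^2$ it follows that $w_i^2=z+\delta_i$, for distinct constants $\delta_i$ with $\delta_1=0$.

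Put $R=e^z\big(\sum_{i\le p}c_iE(w_i)-\alpha\big)$. Then (3) becomes

$$dR=\Big(R+\sum_{i\le p}\frac{c_ie^{-\delta_i}}{2w_i}\Big)dz .$$

So $R$ is algebraic over $\mathbb R(z)$ and satisfies $R'-R=\sum_ic_ie^{-\delta_i}/(2w_i)$, where the prime denotes $d/dz$. Taking the normalized trace, we obtain a solution in $\mathbb R(z,w_1,\dots,w_p)$.

Since the $z+\delta_i$ are distinct primes of $\mathbb R[z]$, this field is the direct sum of the spaces $\mathbb R(z)\prod_{i\in J}w_i$ for $J\subseteq\{1,\dots,p\}$. Each of them is closed under $d/dz$. The component $f(z)w_1$ of the solution therefore satisfies

$$2z(f'-f)+f=c_1\ne0 .$$

No rational function $f$ does so. A complex pole of order $k$ away from 0 gives the left-hand side a pole of order $k+1$. A pole of order $k$ at 0 survives with the factor $1-2k\neq0$. A non-zero polynomial gives a left-hand side of positive degree, and $f=0$ gives 0. $\square$

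Let $V_0\subseteq\mathcal B$ be a real vector space of analytic functions that contains the constants. For analytic functions $u_1,\dots,u_k$ on $D$ define

$$V_j=V_0+\sum_{i\le j}\{\varphi(u_i)\mid\varphi\in\mathcal S\}.$$

We call $u_1,\dots,u_k$ a *chain* over $V_0$ if $u_j\in V_{j-1}$ for all $j$. A chain is *reduced* if no member is constant and no member is an affine function of another.

The next lemma says that a new node cannot be cancelled by earlier ones. For tanh networks over the affine functions it is essentially the null-net property of [17]. The idea of detecting a node by its poles goes back to [6].

**Lemma 2** *Let $u_1,\dots,u_k$ be a reduced chain and let $\varphi\in\mathcal S$. If $\varphi(u_k)\in V_{k-1}$, then $\varphi$ is affine.*

**Proof**
Let $p<k$ be minimal with $u_k\in V_p$. Fix expressions of each $u_j$, $j<k$, as an element of $V_{j-1}$, of $u_k$ as an element of $V_p$, and of $\varphi(u_k)$ as an element of $V_{k-1}$. These expressions and $\varphi(u_k)$ itself involve finitely many functions $e^{\lambda u_i}$ and $E(\gamma u_i+\delta)$. Since $E$ is odd, we may take $\gamma>0$. Call the distinct arguments of $E$ that occur $w_1,\dots,w_m$. As the chain is reduced, they are non-constant and no two agree up to sign.

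Work modulo constants, and let $Y$ be the $\mathbb Q$-span of the occurring $\lambda u_i$ and the $w_l^2$. Let $Y_1=Y\cap\mathbb Ru_k$, and let $Y_2$ be spanned by the occurring $\lambda u_i$ with $i\le p$. Then $Y_1\cap Y_2=0$. This is clear for $p=0$. For $p\ge1$ it holds because $V_{p-1}$ contains $u_1,\dots,u_p$ but not $u_k$.

Choose a basis $v_1,\dots,v_r$ of $Y$ such that $v_j=\lambda_ju_k$, $j\le q$, span $Y_1$, and such that the span of $v_{q+1},\dots,v_r$ contains $Y_2$. After dividing the basis by a common denominator, all occurring $\lambda u_i$ and $w_l^2$ have integer coordinates. By induction, every $u_i$ lies in the field $L$ of Lemma 1, and hence so do all $v_j$ and $w_l$. Therefore the functions $X_j=e^{v_j}$ and $E(w_l)$ are algebraically independent over $\mathcal B$.

Write $\varphi$ as one function of type (S1) plus terms $(\alpha t+\alpha')E(\gamma t+\delta)$ with distinct pairs $(\gamma,\delta)$. The generators $E(\gamma u_k+\delta)$ occur in none of the fixed expressions. So their coefficients $\alpha u_k+\alpha'$ vanish, and $\varphi$ is of type (S1). We can now write

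$$\varphi(u_k)=\frac{\sum_\nu u_k^\nu P_\nu}{Q},\qquad P_\nu,Q\in A=\mathbb R[X_1^{\pm1},\dots,X_q^{\pm1}],$$

where $Q$ and the $P_\nu$ have no common factor. If $Q$ is a unit, then $\varphi(t)$ is a finite sum $\sum p_\lambda(t)e^{\lambda t}$ with real exponents. Its linear growth at $\pm\infty$ then forces it to be affine.

Suppose instead that $Q$ has an irreducible factor $G$. Let $L_0$ be generated over $\mathcal B$ by $X_{q+1},\dots,X_r$ and all $E(w_l)$. Since $\mathbb R$ is algebraically closed in $L_0$, the element $G$ remains prime in $L_0\otimes_{\mathbb R}A$. It thus defines a valuation $\operatorname{ord}$ on the field of fractions $L$, which vanishes on $L_0\setminus\{0\}$ and on all $X_j$. We use the following observation twice.

$(*)$ If $f_\nu\in L_0$ are linearly independent over $\mathbb R$ and $A_\nu\in A$, then $G$ divides $\sum f_\nu A_\nu$ only if it divides every $A_\nu$.

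By the choice of $Y_2$ we have $u_k\in L_0$. Its powers are linearly independent over $\mathbb R$, so $(*)$ gives $\operatorname{ord}\varphi(u_k)<0$.

Now consider a denominator $\sum_\mu q_\mu e^{\mu u_i}$ with $i<k$ in one of the fixed expressions. Each $e^{\mu u_i}$ is a unit of $A$ times a monomial in $X_{q+1}^{\pm1},\dots,X_r^{\pm1}$. Distinct $\mu$ give distinct monomials, for otherwise $u_i$ would be an affine function of $u_k$. By $(*)$ the denominator has order 0.

Induction on $i$ now shows that $u_i$, and every occurring term that is a function of $u_i$, has non-negative order for $i<k$. The expression of $\varphi(u_k)$ in $V_{k-1}$ then gives $\operatorname{ord}\varphi(u_k)\ge0$, a contradiction. $\square$

### 2.3 Conditions For Exact Classification

A *cell* is the image $M$ of an analytic map $\psi:D\to\mathbb R^N$ whose coordinates lie in $\mathcal B$. The main example is an open ball within a hyperplane.

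**Lemma 3** *Let $u_1,\dots,u_s$ be a chain on $\mathbb R^N$ over the affine functions, and let $M$ be a cell. Suppose that some non-constant member is constant on $M$. Then some combination $\alpha u_i+\alpha'u_j$ is a non-constant affine function that is constant on $M$.*

**Proof**
Assume that no such combination exists. Delete the constant members and those that are affine functions of earlier ones. Since $\mathcal S$ is closed under affine substitutions, a reduced chain remains, and one of its members is still constant on $M$.

Write $\bar f=f\circ\psi$. The $\bar u_j$ form a chain over $\bar V_0=\{\bar f\mid f\text{ affine}\}$. We prove by induction on $j$:

(a) The chain $\bar u_1,\dots,\bar u_j$ is reduced.

(b) If $f\in V_j$ and $\bar f\in\bar V_0$, then $f$ is affine.

Both statements are trivial for $j=0$. Assume them for $j-1$.

Let $f$ be $u_j$, or $u_j-\gamma u_i$ with $i<j$. Then $f\in V_{j-1}$ and $f$ is not constant. If $\bar f$ were constant, $f$ would be affine by (b), contrary to our assumption. This proves (a) for $j$.

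Next let $f=\varphi(u_j)+f_0$, with $f_0\in V_{j-1}$ and $\bar f\in\bar V_0$. By (a), Lemma 2 applies to $\bar u_1,\dots,\bar u_j$ and shows that $\varphi$ is affine. Hence $f\in V_{j-1}$, and $f$ is affine by induction. This proves (b) for $j$.

Finally, (a) contradicts the fact that one member is constant on $M$. $\square$

The *switching set* of a perceptron is the closed set $Z$ of points at which its state is not locally constant. The following theorem answers Question 1.

**Theorem 1** *For every perceptron with $s$ nodes there are linear subspaces $\Pi_{ij}\subseteq\mathbb R^N$, $1\le i,j\le s$, of dimension at most 2, with the following property. If $M=\psi(D)$ is a cell and $\psi^{-1}(Z)$ has positive measure, then $M$ lies in a hyperplane whose normal belongs to some $\Pi_{ij}$.*

*Moreover, $\Pi_{ii}\subseteq\Pi_{ij}=\Pi_{ji}$ and $\dim\Pi_{ii}\le1$. If all response functions are bounded, then $\Pi_{ij}=\operatorname{span}(a_i,a_j)$.*

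**Proof**
For a 0–1-vector $\beta$, let $u_j^\beta$ be obtained from (1) by fixing the outputs of the hard-limiting nodes at $\beta$. Then $u_1^\beta,\dots,u_s^\beta$ is a chain on $\mathbb R^N$ over the affine functions.

Although there may be exponentially many $\beta$, they all give the same behavior at infinity. Put $\theta^\infty(t)=\lim_{\tau\to\infty}\theta(\tau t)/\tau$. This function is continuous and positively homogeneous, it vanishes for bounded $\theta$, and $\theta(t)=\theta^\infty(t)+o(|t|)$ as $|t|\to\infty$. By induction on $j$,

$$\rho_j(x):=\lim_{\tau\to\infty}\frac{u_j^\beta(\tau x)}{\tau}=a_j\cdot x+\sum_{i<j}W_{ji}\,\theta_i^\infty(\rho_i(x)), \tag{4}$$

which does not depend on $\beta$. Let $\Pi_{ij}$ be the set of $h$ for which $x\mapsto h\cdot x$ lies in the span of $\rho_i$ and $\rho_j$. The assertions about dimensions, inclusions and bounded response functions are immediate.

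Suppose that $x$ is not a zero of any non-constant $u_j^\beta$, and let $\beta$ be the state at $x$. All $\Theta(u_j^\beta)$ are constant near $x$. Induction on $j$ shows that the state equals $\beta$ near $x$. So $Z$ is covered by the zero sets of the finitely many non-constant $u_j^\beta$.

One of these functions, composed with $\psi$, vanishes on a set of positive measure. Being analytic, it vanishes on all of $D$. By Lemma 3, some combination $\alpha u_i^\beta+\alpha'u_j^\beta$ equals $h\cdot x+b$ with $h\ne0$ and is constant on $M$. By (4), $\alpha\rho_i+\alpha'\rho_j=h\cdot x$, so $h\in\Pi_{ij}$. $\square$

Following [18], let $U$ be the collection of finite unions of finite intersections of open or closed half-spaces. It is shown there that hard-limiting perceptrons classify exactly the sets in $U$. Among the sets defined by polynomial inequalities, smooth nodes add nothing.

**Corollary 1** *A semialgebraic set $V\subseteq\mathbb R^N$ can be classified exactly by a perceptron (1) if and only if $V\in U$.*

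**Proof**
Only necessity remains to be shown. The boundary of $V$ lies in $Z$. Being semialgebraic, it is a finite union of points and cells [5, Proposition 2.9.10]. By Theorem 1 it is covered by finitely many hyperplanes.

Each component of the complement of these hyperplanes is in $U$, and is contained in $V$ or disjoint from it. On each hyperplane the network restricts to a perceptron with $N-1$ inputs. Induction on $N$, starting from the trivial case $N=0$, completes the proof. $\square$

**Example 6 (Four Cities In The Plane)**
No perceptron of any size solves the Euclidean traveling salesman problem exactly from the coordinates of four cities. Fix a triangle $A,B,C$ with $|AB|\ne|BC|$, and let the fourth city $P$ vary near $B$. The optimal tour changes across the hyperbola $|PA|-|PC|=|AB|-|BC|$. An arc of this hyperbola is a cell that lies on no line, so by Theorem 1 it cannot be contained in $Z$.

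## 3 Combinatorial Optimization And Smooth Perceptrons

We now combine the two preceding sections.

**Theorem 2** *Consider a problem with $\kappa$ critical directions.*

*(i) Every exact perceptron has at least $\sqrt{\kappa/2}$ nodes.*

*(ii) If all response functions are bounded, at least $\sqrt{\kappa/2}$ nodes read the input.*

*(iii) If all nodes are hard-limiting, at least $\kappa$ nodes read the input.*

*The same holds if the answer is optimal only for almost all instances.*

**Proof**
Let $h$ be critical, and let $M$ be the part of the corresponding hyperplane inside the corresponding ball. If the state were constant near a point of $M$, the answer would be wrong on a non-empty open set. Thus $M\subseteq Z$. Since $M$ lies in only one hyperplane, Theorem 1 gives $h\in\Pi_{ij}$ for some $i,j$.

A subspace of dimension at most 2 projects injectively onto some two coordinates. It therefore contains at most 9 points of $\{-1,0,1\}^N$, and hence at most 4 critical directions. For $s\ge2$ this gives $\kappa\le4\binom s2\le2s^2$, and for $s=1$ it gives $\kappa\le1$. This proves (i).

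In (ii) we have $\Pi_{ij}=\operatorname{span}(a_i,a_j)$, so the count involves only the non-zero $a_j$. In (iii), which is the elementary bound mentioned in the introduction, every $u_j^\beta$ is affine with linear part $a_j$. So every critical vector is parallel to some $a_j$. $\square$

A *recurrent network* starts from a fixed vector $z(0)$ and iterates

$$z_j(T+1)=\theta_j\Big(a_j\cdot x+b_j+\sum_{i=1}^sW_{ji}z_i(T)\Big).$$

It halts when a designated hard-limiting node first outputs 1. Its answer is then read from hard-limiting nodes. No bound on the running time is assumed.

**Corollary 2** *Suppose that a recurrent network with bounded response functions from $\mathcal S\cup\{\Theta\}$ halts on every instance with an optimal solution. Then it has at least $\sqrt{\kappa/2}$ nodes.*

**Proof**
Unrolling $T$ steps gives a perceptron with switching set $Z_T$, whose input weight vectors are again $a_1,\dots,a_s$. Take $h$ and $M$ as in the previous proof. A point of $M$ at which the network halts after $T$ steps lies in $Z_T$, since otherwise the same answer would be given on a neighborhood.

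The countably many $Z_T$ thus cover $M$, and one of them meets $M$ in a set of positive $(N-1)$-dimensional measure. By Theorem 1, $h\in\operatorname{span}(a_i,a_j)$ for some $i,j$. Now count as before. $\square$

We turn to constructions. For Boolean inputs, sigmoidal nodes are known to save a square root in selection problems [11]. For real inputs we need an exact switch. The function $g(v)=\sigma(v-1)-\sigma(v-2)$ takes values in $(0,1)$ and has positive derivative for $v<\frac32$. For every real $v$ and every bit $b$,

$$\sigma(v-2+b)-\sigma(v-2)=b\,g(v). \tag{5}$$

So two logistic nodes can pass or block a real number. The number is distorted, but order is preserved when all numbers are distorted alike.

**Theorem 3** *Let $F(x)=F$ be fixed, $|F|\ge2$, and let $c(y;x)$ be affine in $x$. Then there is an exact layered perceptron of logistic and hard-limiting nodes with $\mathcal O(\log|F|)$ layers and $\mathcal O(|F|)$ hidden nodes.*

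**Proof**
List the solutions, with repetitions, so that the length is $2^k<2|F|$. The first layer computes the values $\sigma(c(y;x))\in(0,1)$. These play a knock-out tournament. Before round $l$, a contestant consists of a value and $l-1$ bits that record its origin. Each of these is a linear combination of outputs of the latest layer.

A match between values $v$ and $v'$ takes two layers. The first computes $b=\Theta(v'-v)$, $\sigma(v)$ and $\sigma(v')$, and copies the bits. By (5), four nodes of the second layer provide

$$b\,g(\sigma(v))+(1-b)\,g(\sigma(v'))=g\big(\sigma(\min(v,v'))\big).$$

For corresponding bits $p,p'$ of the two contestants, two further nodes provide $(b\wedge p)+(\neg b\wedge p')$. The bit $b$ is appended.

All winners of a round undergo the same increasing map $g\circ\sigma$, so the final winner is optimal. The tournament uses $\sum_l\mathcal O(l)\,2^{k-l}=\mathcal O(|F|)$ nodes. A layer of $2^k$ nodes recognizes the bits of the winner, and the output layer writes the corresponding solution. $\square$

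The same switch allows us to sort a table of affine functions.

**Theorem 4** *Let $\ell_1,\dots,\ell_q$ be affine functions of the instance. Suppose that a multitape Turing machine finds an optimal solution in $T$ steps when it is given the indices in non-decreasing order of $\ell_i(x)$, with ties marked. Then there is an exact perceptron with $\mathcal O(q\log^3q+T\log T)$ logistic and hard-limiting nodes.*

**Proof**
Pad the table to a power of two by repetition. Feed the values $\sigma(\ell_i(x))$, with their indices in binary, into the bitonic sorting network of Batcher [2]. It has $\mathcal O(\log^2q)$ levels, and at every level each wire enters a comparator.

The match of Theorem 3, used a second time with $b$ and $1-b$ exchanged, is a comparator of $\mathcal O(\log q)$ nodes. All values are distorted alike, so the final order is correct. Ties between neighbors are detected by comparing them in both directions.

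By Pippenger and Fischer [15], $T$ steps of the machine can be simulated by $\mathcal O(T\log T)$ Boolean gates, each realized by a constant number of hard-limiting nodes. $\square$

## 4 The Complexity Of Exact Smooth Perceptrons

**Theorem 5** *The minimal number of nodes of an exact perceptron (1) satisfies the following bounds. The upper bounds use only logistic and hard-limiting nodes.*

| Problem | Lower bound | Upper bound |
|---|---|---|
| Quadratic 0–1 programming | $2^{n-1}$ | $\mathcal O(2^n)$ |
| Assignment | $n!/(2\sqrt n)$ | $\mathcal O(n!)$ |
| Traveling salesman | $(n-1)!/\sqrt{2n+2}$ | $\mathcal O((n-1)!)$ |
| Knapsack | $\frac12\sqrt{3^n-1}$ | $3^{n/2}\,n^{\mathcal O(1)}$ |
| Shortest path | $\frac12\sqrt{(n-1)!}$ | $\sqrt{n!}\;2^{\mathcal O(n)}$ |

**Proof**
The lower bounds follow from Theorem 2 and Examples 1–5, after rounding up in the first row. The first three upper bounds follow from Theorem 3.

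For the knapsack problem we split the items into two halves, following Horowitz and Sahni [9]. The table consists of the functions $a\cdot x$ and $1-a\cdot x$, for all $a\in\{-1,0,1\}^n$ supported in one half. Thus $q=\mathcal O(3^{n/2})$.

A scan of the sorted table finds, for every subset $y'$ of the first half, a subset $y''$ of the second half that minimizes $1-y''\cdot x$ subject to $1-y''\cdot x\ge y'\cdot x$, if there is one. One of these candidates is optimal, and a tournament of $\lceil n/2\rceil$ rounds selects it. Comparing two candidates $y$ and $z$ amounts to comparing the table entries $(y'-z')\cdot x$ and $(z''-y'')\cdot x$. The ranks needed in one round can be looked up together by merge sorting. Hence $T=q\,n^{\mathcal O(1)}$, and Theorem 4 applies.

For the shortest path problem we use Dijkstra's algorithm, storing paths in place of their lengths. Each comparison involves only arcs of the current tree, of which there are at most $n-2$, and two further arcs. It therefore asks for the sign of $h\cdot x$, where $h$ is a $\{-1,0,1\}$-vector with at most $n$ non-zero entries.

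Such an $h$ is a difference of two $\{-1,0,1\}$-vectors with at most $\lceil n/2\rceil$ non-zero entries each. The table of the corresponding linear functions has size

$$q\le\sum_{k\le\lceil n/2\rceil}\binom{n^2}{k}2^k\le\sqrt{n!}\;2^{\mathcal O(n)} .$$

Again $T=q\,n^{\mathcal O(1)}$, and Theorem 4 applies. $\square$

For quadratic 0–1 programming, Theorem 2(iii) also shows that the $\frac12|F|(|F|-1)$ nodes in the first layer of the design in [18] are optimal for hard-limiting networks, to the last node. The complexity of this problem is thus $\Theta(4^n)$ without smooth nodes and $\Theta(2^n)$ with them.

In [18], the hope for networks of polynomial size is attached to problems solvable in polylogarithmic space. The shortest path problem with binary data is such a problem, and yet its real version needs $n^{n/2-o(n)}$ nodes. For tractable linear problems the actual criterion is geometric.

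**Theorem 6** *Let $F_n\subseteq\{0,1\}^n$ be non-empty sets over which a minimizer of $x\cdot y$ can be found in polynomial time for rational $x$. The problems with $I=\mathbb R^n$ have exact perceptrons of polynomial size if and only if the polytopes $\operatorname{conv}(F_n)$ have polynomially many edge directions. In that case hard-limiting nodes suffice.*

**Proof**
The end points of an edge are the only optimal solutions of some instance. So every edge direction is critical, and necessity follows from Theorem 2.

Conversely, a vertex is optimal if and only if no adjacent vertex is cheaper. The set of optimal solutions therefore depends only on the signs of $h\cdot x$ for the edge directions $h$, a fact also exploited in [14]. Two nodes per direction compute these signs.

Linear programming finds, in polynomial time, a rational $x'$ with the same signs, by prescribing $h\cdot x'\ge1$, $h\cdot x'=0$ or $h\cdot x'\le-1$ for each $h$. The given algorithm then solves the instance $x'$. These two steps are carried out by a Boolean circuit of polynomial size in which the directions are stored. $\square$

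Finally we show what the lower bounds depend on. Smoothness alone does not imply them, and they have no counterpart for approximate solution.

**Theorem 7** *(i) If the softplus function $\log(1+e^t)$ is admitted as a response function, the shortest path problem has exact networks of polynomial size.*

*(ii) There is a configuration of polynomially many logistic and hard-limiting nodes, with weights depending on $\varepsilon>0$, whose probability of error on the shortest path problem tends to 0 as $\varepsilon\to0$. This holds for every distribution of the instances that has a density.*

**Proof**
Dijkstra's algorithm makes polynomially many tests $h\cdot x\ge0$. Here $h=b-b'$, and the bit vectors $b,b'$ are computed from earlier answers by Boolean circuits of polynomial size. It suffices to realize one test with $\mathcal O(N)$ nodes.

(i) Represent a real number $e^p-e^q$ by the pair $(p,q)$. One softplus node provides

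$$\log(e^p+e^{p'})=p'+\log(1+e^{p-p'}).$$

So sums, differences and products of represented numbers cost two nodes each. The number is non-negative if and only if $\Theta(p-q)=1$. The number $e^{x_i}$ is represented by $(x_i+\log2,\,x_i)$, and a bit $b_i$ by $(b_i\log2,\,0)$. The test is equivalent to

$$\prod_i\big(b_ie^{x_i}+1-b_i\big)-\prod_i\big(b_i'e^{x_i}+1-b_i'\big)\ge0 .$$

(ii) By (5) we can apply $\Theta$ to

$$\sum_i(b_i-b_i')\big(g(\varepsilon x_i)-g(0)\big)=\varepsilon g'(0)\,h\cdot x+\mathcal O(\varepsilon^2),$$

where $g'(0)>0$. For $h=0$ the sum vanishes and the test is correct. If $x$ lies on none of the finitely many hyperplanes $h\cdot x=0$ with $h\ne0$, all tests are correct for small $\varepsilon$. Dominated convergence completes the proof. $\square$

## Concluding Remarks

A smooth perceptron can compare two affine functions that are built into its weights. Theorem 1 shows that no amount of depth lets it compare exactly a large variety of sums whose terms it selects during the computation. Dynamic programming and augmenting path methods rely on such comparisons. This is why the assignment problem is as costly for these networks as the traveling salesman problem, and why enumeration is nearly optimal for both.

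The results also quantify the distinction between exact and approximate solution that motivated [18]. For the shortest path problem, a fixed configuration of polynomial size can make the probability of error arbitrarily small. Under a positive density, no choice of weights makes it zero with fewer than $\frac12\sqrt{(n-1)!}$ nodes.

The bounds use real-valued instances in an essential way, and they imply nothing about Boolean circuits. They do not cover ReLU nodes, product nodes or response functions outside $\mathcal S$. SiLU and softplus are both smooth versions of the same ramp, yet by Theorems 5 and 7 they lie on opposite sides of an exponential gap. It remains open to characterize all analytic response functions for which Theorem 2 holds.

## References

[1] J. Ax, On Schanuel's Conjectures, *Annals of Mathematics*, 93, 252–268, 1971.

[2] K.E. Batcher, Sorting Networks and Their Applications, *Proc. AFIPS Spring Joint Computer Conference*, 307–314, 1968.

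[3] A.E. Black, C. Hertrich, S. Kober and G. Loho, Two Linear Programs are Better than One, *arXiv:2610.15909*, 2026.

[4] G. Boccara, Nombre de représentations d'une permutation comme produit de deux cycles de longueurs données, *Discrete Mathematics*, 29, 105–134, 1980.

[5] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[6] C. Fefferman, Reconstructing a Neural Net from Its Output, *Revista Matemática Iberoamericana*, 10, 507–555, 1994.

[7] C. Hertrich and G. Loho, Neural Networks and (Virtual) Extended Formulations, *arXiv:2411.03006*, 2024.

[8] C. Hertrich and M. Skutella, Provably Good Solutions to the Knapsack Problem via Neural Networks of Bounded Size, *arXiv:2005.14105*, 2020.

[9] E. Horowitz and S. Sahni, Computing Partitions with Applications to the Knapsack Problem, *Journal of the ACM*, 21, 277–292, 1974.

[10] S. Khalife, H. Cheng and A. Basu, Neural Networks with Linear Threshold Activations: Structure and Algorithms, *arXiv:2111.08117*, 2021.

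[11] P. Koiran, VC Dimension in Circuit Complexity, *Proc. 11th IEEE Conference on Computational Complexity*, 81–85, 1996.

[12] P. Kolman, M. Koreček and H.R. Tiwary, Virtual Extended Formulations from Efficient Optimization, *arXiv:2612.21167*, 2026.

[13] J. Li, D. Reichman, R. Williams and T. Wu, New Gate, Weight and Wire Complexity Bounds for Sigmoid Neural Networks, *arXiv:2611.21910*, 2026.

[14] S. Onn and U.G. Rothblum, Convex Combinatorial Optimization, *Discrete & Computational Geometry*, 32, 549–566, 2004.

[15] N. Pippenger and M.J. Fischer, Relations Among Complexity Measures, *Journal of the ACM*, 26, 361–381, 1979.

[16] M. Rosenlicht, On Liouville's Theory of Elementary Functions, *Pacific Journal of Mathematics*, 65, 485–492, 1976.

[17] V. Vlačić and H. Bölcskei, Affine Symmetries and Neural Network Identifiability, *Advances in Mathematics*, 376, 107485, 2021.

[18] P.J. Zwietering, E.H.L. Aarts and J. Wessels, The Design and Complexity of Exact Multi-Layered Perceptrons, *Memorandum COSOR 91-08, Eindhoven University of Technology*; also *International Journal of Neural Systems*, 2, 185–199, 1991.
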